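# On the Complexity of Integer Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The problem considered is that of finding a positive semidefinite integer matrix that satisfies a fixed number of linear equations. With at most two equations, every solvable instance has a solution of polynomial size, and the problem is NP-complete. With three equations, a solvable instance of length $L$ may have no solution with fewer than $2^{L^{\Omega(1)}}$ digits. Moreover, exact feasibility of real semidefinite programs, with any number of constraints, reduces to this case in polynomial time. If the matrix is required to be positive definite, there is also a nondeterministic reduction in the opposite direction, for every fixed number of equations.

**KEY WORDS AND PHRASES:** integer programming, semidefinite programming, $\mathcal{NP}$, size of solutions, aggregation of equations

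## 1. *Introduction*

*Integer semidefinite programming* in standard form (see [4, 6]) is the following question: Given symmetric $n\times n$ integer matrices $A_1,\dots,A_m$ and integers $b_1,\dots,b_m$, is there a symmetric matrix $X$ such that

$$A_i\bullet X=b_i\quad(i=1,\dots,m),\qquad X\succeq 0,\ \text{integer}?\tag{1}$$

Here $A\bullet X=\operatorname{tr}AX$. In the *definite version* we require $X\succ0$.

Suppose that $m$ is fixed. The problem then has three sources of difficulty, and it is well understood when any one of them is removed.

(a) If $X$ is diagonal, we have integer linear programming. Papadimitriou [12] bounds a solution by a polynomial in $n$ and the largest coefficient.

(b) If $X$ may be real, Porkolab and Khachiyan [14] decide feasibility in polynomial time, and bound the logarithm of the norm of a solution by a polynomial.

(c) If $n$ is fixed, Khachiyan and Porkolab [8] give a polynomial-time algorithm, extending that of Lenstra [10].

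Small solutions also exist for integer programs with one quadratic inequality [5]. The familiar examples with very large solutions use either a nonconvex constraint, as Pell equations do [9], or a growing number of constraints, as Khachiyan's system $x_{i+1}\ge x_i^2$ does [5]. One would therefore expect (1) to have solutions of polynomial size for each fixed $m$.

We show that this is true for $m\le2$ and false for every $m\ge3$. In fact, three equations in an integer matrix can express *real semidefinite feasibility* (SDFP), that is, problem (1) with $X$ real and $m$ arbitrary. To our knowledge, it is open whether SDFP is in $\mathcal{NP}$ (see [15]). It is at least as hard as comparing numbers given by arithmetic circuits [1, 17]. For the definite version we also prove a converse: for each fixed $m\ge3$, this version is in $\mathcal{NP}$ if and only if SDFP is.

The idea is that three rational equations can leave $X$ unbounded in irrational directions while bounding many rational linear functions of $X$. Integrality lets us prescribe all of these functions at once. Modulo the unbounded directions the remaining integer points are dense, so they behave like real variables. We borrow the aggregation of bounded Diophantine equations [3], the use of density along irrational directions [8], algebraic integers with only one large conjugate [11], and Khachiyan's repeated squaring.

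Call a rational object *small* if its length is polynomial in that of the input. We use the same word for objects with small coordinates in a number field of polynomial degree and description length. Linear algebra in such a field takes polynomial time. By taking norms, a nonzero small number has absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, and so does a nonzero eigenvalue of a small matrix. We use freely the polynomial-time algorithms for linear Diophantine equations and lattice bases [16], as well as the following three facts.

*Flatness* [7]. If a convex subset of $\mathbb R^s$ with nonempty interior contains no integer point, then some nonzero integer linear function varies on it by $O(s^2)$. (The unbounded case follows from the compact one, since a fixed ball in the set leaves finitely many candidate functions.)

*Duality* [18]. The equations $A_i\bullet X=b_i$ have a real solution $X\succ0$ unless some $y\ne0$ satisfies $\sum y_iA_i\succeq0$ and $\sum y_ib_i\le0$. If they have such a solution, and $W\bullet X$ is bounded below on the positive definite solutions, then $W\succeq\sum y_iA_i$ for some $y$.

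*The real bound* [14]. If (1) has coefficients of $l$ bits and a real solution, then it has a real solution with $\log\|X\|\le l\,n^{O(\min(m,n^2))}$.

Our first lemma says when a real solution guarantees an integer one. In both of the next lemmas we are given equations $W_i\bullet X=w_i$ $(i=1,\dots,p)$ with integer data, and $\mathcal W$ is the real span of the $W_i$. Two matrices *agree on* a subspace $K$ if their difference annihilates $K$.

**LEMMA 1.** *Suppose that the equations have an integer solution and a real positive definite solution. Let $K$ be a subspace such that*

*(a) every positive semidefinite member of $\mathcal W$ annihilates $K$, and*

*(b) every rational symmetric matrix that agrees on $K$ with a member of $\mathcal W$ belongs to $\mathcal W$.*

*Then the equations have a positive definite integer solution.*

**PROOF.** Suppose not. By flatness, applied in the affine space of solutions, there is a rational $W\notin\mathcal W$ such that $W\bullet X$ is bounded on the positive definite solutions. By duality, $B_1\preceq W\preceq B_2$ for some $B_1,B_2\in\mathcal W$. By (a), $B_2-B_1$ annihilates $K$. Since $0\preceq W-B_1\preceq B_2-B_1$, so does $W-B_1$. This contradicts (b). □

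The second lemma aggregates equations even though $X$ may be unbounded.

**LEMMA 2.** *Let $Z,B_1,B_2$ be given as combinations of the $W_i$ with small algebraic coefficients. Suppose that $Z\succeq0$, and that every $W_i$ agrees on $\ker Z$ with a combination of $B_1$ and $B_2$. Then one can compute in polynomial time three equations with the same positive semidefinite integer solutions as the given ones.*

**PROOF.** Write $W_i=\alpha_iB_1+\alpha_i'B_2+W_i'$, where $W_i'$ annihilates $\ker Z$. Then $-\lambda Z\preceq W_i'\preceq\lambda Z$ for a small $\lambda$. For $X\succeq0$ we therefore have

$$|W_i\bullet X|\le|\alpha_i|\,|B_1\bullet X|+|\alpha_i'|\,|B_2\bullet X|+\lambda\,Z\bullet X .$$

Put $\rho_i=W_i\bullet X-w_i$, and let $\Pi$ be the $3\times p$ matrix of the coefficients of $Z,B_1,B_2$. We obtain a small integer $C$ such that

$$\|\rho\|_\infty\le C(1+\|\Pi\rho\|_\infty)\qquad\text{for all }X\succeq0 .$$

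Let $T=2C+1$ and $Q=4pCT^p$. Compute an integer matrix $P$ whose entries are within $2T^p$ of those of $Q\Pi$, and whose first row is congruent to $(1,T,\dots,T^{p-1})$ modulo $T^p$. The three equations are $P\rho=0$.

If an integer $X\succeq0$ satisfies them, then $\|\Pi\rho\|_\infty\le\|\rho\|_\infty/(2C)$. Hence $\|\rho\|_\infty\le2C<T$. Also $\sum T^{i-1}\rho_i\equiv0\pmod{T^p}$, so $\rho_1,\dots,\rho_p$ vanish in turn. □

We now construct a system to which both lemmas apply. It depends on an integer $\ell\ge1$ and on symmetric integer matrices $M_1,\dots,M_q$ of equal order. Its purpose is to test the statement

$$\textstyle\sum_s y_sM_s\succ0\quad\text{for some real }y.\tag{T}$$

The construction takes time polynomial in $\ell$ and the length of the $M_s$.

*The field.* Let $D=2^k$ be the least power of two with $D\ge2\ell+q+4$. Let $G=\{0,\dots,D-1\}$, a group under bitwise addition $\oplus$. Let $F\subset\mathbb R$ be generated by the square roots of the first $2k$ primes. The $D^2$ products of these roots form a basis of $F$.

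We identify the Galois group of $F$ with $G\times G$, and write its elements as $\delta=(\delta_1,\delta_2)$, with identity $0$. It acts by addition on the pairs $(r,c)\in G\times G$, which we call *sites*.

By solving a linear system and rounding, we can find a small element of $F$ whose conjugates lie in any prescribed subintervals of $[-2,2]$ of length $1/2$. Choose $\nu\in F$ with

$$-1\le\nu\le-\tfrac12,\qquad 1\le\delta(\nu)\le2\quad(\delta\ne0).$$

Put $\beta_0=0$, $\beta_1=1$, and $\beta_c=D+c$ for $c\ge2$. For each $c\ge1$ choose $\mu_c\in F$ with $1\le|\delta(\mu_c)|\le2$ for all $\delta$, and with the following signs. If $\delta$ moves the site $(1,c)$ to $(r',c')$, then $\delta(\mu_c)$ has the sign of the integer

$$\beta_{c'}-\beta_c\beta_{r'} .$$

For $c=1$ this integer vanishes exactly when $r'=c'$, and there we take the positive sign. For $c\ge2$ it vanishes only at $(0,0)$ and $(1,c)$, and there we take the negative sign. In particular, $\mu_1>0$, and $\mu_c<0$ for $c\ge2$.

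*The matrix $S$.* Introduce real *weights* $u_r,v_c$ $(r,c\in G)$, which will be the multipliers of our equations. Abbreviate

$$z_c=\mu_c(v_c-\beta_cu_1)\qquad(c\ge1).$$

Give distinct members of $z_2,\dots,z_{D-1}$ the names $f_0,\dots,f_\ell$, $g_0,\dots,g_{\ell-1}$, and $y_0,\dots,y_q$. Put $M_0=0$, and choose a small integer $\lambda$ such that $M_s'=M_s+\lambda I\succeq I$ for $s=0,\dots,q$.

We define a block diagonal matrix $S(u,v)$, linear in the weights and with coefficients in $F$. Some blocks are written as quadratic forms. Each index of $S$ has a *home* site $(r,c)$, and its row involves no weights other than $u_r$ and $v_c$. The blocks are as follows.

(i) Four blocks of order one, with home $(0,0)$:
$$u_0+v_0,\qquad\nu(u_0+v_0),\qquad\nu u_0+v_0,\qquad u_0+\nu v_0 .$$

(ii) The two forms
$$u_0\Big(\sum_{c\in G}x_c\Big)^2+\sum_{c\in G}(u_0+v_c)x_c^2,\qquad v_0\Big(\sum_{r\in G}x'_r\Big)^2+\sum_{r\in G}(u_r+v_0)x_r'^2,$$
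where $x_c$ has home $(0,c)$ and $x'_r$ has home $(r,0)$.

(iii) The block $z_1$, with home $(1,1)$, and for each $c\ge2$ the block $z_c+u_1$, with home $(1,c)$.

(iv) Certain *stars*. The star $[L_1,\dots,L_t]$, whose *leaves* $L_i$ are symmetric matrices of equal order, is the form
$$z_1|x_0|^2+\sum_{i=1}^t\big(u_1|x_i-x_0|^2+x_i^{\mathrm T}L_ix_i\big)$$
in the vectors $x_0,\dots,x_t$. We take the stars
$$[f_0-\epsilon_0u_1],\qquad[f_i,\ g_i]\ \text{ and }\ [\nu f_i,\ \nu g_i,\ f_{i+1}]\quad(0\le i<\ell),$$
$$[\nu y_0,\dots,\nu y_q],\qquad[y_0M_0',\dots,y_qM_q',\ \nu f_\ell I],$$
where $\epsilon_0=1/(40D)$. Each leaf involves one $z_c$, and the components of its vector have home $(1,c)$. Those of $x_0$ have home $(1,1)$.

*The equations.* Let $S_\delta(u,v)$ be obtained from $S$ by applying $\delta$ to the coefficients and replacing $u_r,v_c$ by $u_{r\oplus\delta_1},v_{c\oplus\delta_2}$. If the index $j$ has home $(r,c)$, we say that $(j,\delta)$ *sits at* $(r\oplus\delta_1,c\oplus\delta_2)$. Row $j$ of $S_\delta$ involves only the two weights of that site. Call $(j,\delta)$ *free* if it sits at $(0,0)$. Each $j$ is free for exactly one $\delta$.

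Let $N$ be the order of $S$, put $n=ND^2$, and identify $\mathbb Q^n$ with $F^N$ by means of our basis. Let $\Omega_\delta$ be the real $N\times n$ matrix that sends $x\in\mathbb Q^n$ to $\delta(x)$. Its entries are algebraic integers, and $\Omega_\delta=\delta(\Omega_0)$. Stacked together, these matrices form a nonsingular matrix $\Omega$, which gives $\mathbb R^n$ coordinates indexed by the pairs $(j,\delta)$. Let $K$ be the subspace on which all coordinates except the free ones vanish. Put

$$Z(u,v)=\sum_\delta\Omega_\delta^{\mathrm T}S_\delta(u,v)\,\Omega_\delta .$$

Thus $Z(u,v)\succeq0$ if and only if every $S_\delta(u,v)\succeq0$, and the action of $Z(u,v)$ on $K$ depends only on $u_0$ and $v_0$. Our system is

$$Z(u,v)\bullet X=h\sum_{i\in G}(v_i-u_i)\qquad\text{for all }u,v,\tag{2}$$

where $h$ is a positive integer to be chosen.

To see that (2) is a rational system, call weights in $F$ *coherent* if $\delta(u_r)=u_{r\oplus\delta_1}$ and $\delta(v_c)=v_{c\oplus\delta_2}$ for all $\delta,r,c$. They are specified by an arbitrary $u_0$ fixed by $0\times G$ and an arbitrary $v_0$ fixed by $G\times0$. Bases of these two fixed fields give $2D$ coherent pairs $(u,v)$ that span $\mathbb R^{2D}$. For coherent weights $S_\delta=\delta(S_0)$, so $Z(u,v)$ is rational, and so is the right-hand side of (2).

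Hence (2) is equivalent to $2D$ small integer equations. If they are consistent for $h=1$, we find a rational solution and let $h$ be its common denominator. Otherwise we keep $h=1$. In either case, (2) has an integer solution whenever it has a real one.

Let $\eta=1/(10D)$. Call real weights *regular* if $u_0=v_0=0$ and

$$\beta_i-\eta\le u_i\le v_i\le\beta_i+\eta\qquad(i\ge1).$$

For such weights, the conjugate copies of $S$ impose no further condition.

**LEMMA 3.** *Let the weights be regular.*

*(a) For $\delta\ne0$ we have $S_\delta\succeq\operatorname{diag}(d_j)$, where $d_j=v_i-u_i$ if $(j,\delta)$ sits at a site $(i,i)$, and $d_j=1/2$ otherwise. For the blocks* (i) *and* (ii), *this holds also when $\delta=0$.*

*(b) Suppose in addition that $S_0\succeq0$, and let $X\succeq0$ be an integer solution of* (2). *Then some diagonal entry $\xi$ of $\Omega X\Omega^{\mathrm T}$ satisfies*
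$$0<\xi\le2h\sum_i(v_i-u_i).$$

**PROOF.** (a) All weights are nonnegative, and those with nonzero subscript exceed $1/2$. This settles (i) and (ii). It also lets us discard the terms arising from $u_1|x_i-x_0|^2$ and from the summand $u_1$ in (iii).

If $\delta$ moves $(1,c)$ to $(r',c')$, then $z_c$ becomes $\delta(\mu_c)(v_{c'}-\beta_cu_{r'})$. This is zero at the site $(0,0)$. It is at least $v_{c'}-u_{c'}$ if $c=1$ and $r'=c'$. In all other cases with $\delta\ne0$, our choice of signs makes it at least $1-(1+\beta_c)\eta\ge0.8$.

The matrices that multiply the $z_c$ have conjugates $\succeq I$ for $\delta\neq0$. Finally, the extra term in the first star subtracts at most $2D\epsilon_0=0.05$, and subtracts nothing at $(0,0)$.

(b) Put $Y=\Omega_0X\Omega_0^{\mathrm T}$. The diagonal blocks of $\Omega X\Omega^{\mathrm T}$ are the matrices $\delta(Y)\succeq0$. Since $h\ne0$, we have $X\ne0$, so some $Y_{jj}$ is nonzero. All its conjugates are then positive. Choose $\delta\ne0$ so that $(j,\delta)$ sits at a site $(r,c)$ with $r\ne c$, and put $\xi=\delta(Y_{jj})$. By (a),

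$$h\sum_i(v_i-u_i)=\sum_\gamma S_\gamma\bullet\gamma(Y)\ge\xi/2.\qquad\square$$

**LEMMA 4.** *One can compute in polynomial time three equations with the same positive semidefinite integer solutions as* (2).

**PROOF.** Take the regular weights with $u_1=1$, $v_1=1+\eta$, and $u_i=\beta_i-\eta$, $v_i=\beta_i$ for $i\ge2$. Then $z_1\ge\eta$, and all other $z_c$ vanish. The blocks (iii) and (iv) of $S_0$ are positive definite. For the first star this follows from $x_1^2\le2x_0^2+2(x_1-x_0)^2$ and $2\epsilon_0<\eta$, and for the others it is immediate.

Together with Lemma 3(a), this shows that $Z(u,v)$ is positive semidefinite with kernel exactly $K$. Now apply Lemma 2, with the coefficients of $u_0$ and $v_0$ in $Z$ as $B_1$ and $B_2$. □

**LEMMA 5.** *If* (T) *is false, then* (2) *has a positive definite integer solution.*

**PROOF.** We check the hypotheses of Lemma 1.

*Condition (a).* If $Z(u,v)\succeq0$, then the four blocks (i) of $S_0$ are nonnegative. Since $\nu<0$, this forces $u_0=v_0=0$. Hence $Z(u,v)$ annihilates $K$.

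*Condition (b).* Write a rational symmetric matrix as $W=\Omega^{\mathrm T}\widehat W\Omega$. The blocks of $\widehat W$ have entries in $F$ and satisfy $\gamma(\widehat W_{\delta,\delta'})=\widehat W_{\gamma\oplus\delta,\gamma\oplus\delta'}$. Thus every row of $\widehat W$ is a permuted conjugate of a free row. It follows that $W$ is determined by its action on $K$.

Suppose that $W$ agrees on $K$ with $Z(u,v)$. Let $j,j'$ be the indices of $x_0,x_c$ in the first form of (ii), where $c\ne0$, and let $\delta=(0,c)$. Both $(j,0)$ and $(j',\delta)$ are free. Therefore the $(j,j')$ entries of $\widehat W_{0,0}$ and $\widehat W_{\delta,\delta}$ both equal $u_0$. So $u_0$ lies in $F$ and is fixed by $0\times G$. Likewise, $v_0$ lies in $F$ and is fixed by $G\times0$.

There are consequently coherent weights $u',v'$ with $u_0'=u_0$ and $v_0'=v_0$. The rational matrices $W$ and $Z(u',v')$ agree on $K$, so they are equal.

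*A real positive definite solution.* If there is none, duality gives $(u,v)\ne0$ with $Z(u,v)\succeq0$ and $\sum(v_i-u_i)\le0$. As above, $u_0=v_0=0$. The copy of the block $z_1$ that sits at $(i,i)$ gives $v_i\ge u_i$. Hence $u=v$ and $z_1=0$. The copy that sits at $(0,c)$ gives $v_c\ge0$.

If $u_1=0$, the other blocks (iii) of $S_0$ give $\mu_cv_c\ge0$ for $c\ge2$, and then all weights vanish. So we may assume that $u_1=1$.

Setting all vectors of a star equal shows that the sum of its leaves is positive semidefinite. If the leaves are scalars with sum zero, then the all-ones vector lies in the kernel of the star, and so every leaf is zero.

Now $f_0\ge\epsilon_0>0$. If $f_i>0$, then $f_i+g_i>0$, and hence $f_{i+1}\ge-\nu(f_i+g_i)>0$. Thus $f_\ell>0$. The last two stars give $\sum_{s\ge0}y_s\le0$ and

$$\sum_{s\ge1}y_sM_s\succeq\sum_{s\ge0}y_sM_s'\succeq-\nu f_\ell I\succ0 .$$

This is (T), a contradiction.

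By the choice of $h$, system (2) also has an integer solution, and Lemma 1 applies. □

This brings us to the main result.

**THEOREM 1.** *From any instance of SDFP one can compute in polynomial time an instance of* (1) *with $m=3$ such that:*

*(a) if the first is feasible, the second has a positive definite integer solution;*

*(b) if the first is infeasible, the second has no positive semidefinite integer solution.*

**PROOF.** We first make the given program $A_i\bullet Y=b_i$, $Y\succeq0$, homogeneous. By the real bound there is a polynomially bounded $e\ge1$ such that, if the program is feasible, it has a solution with $1+\operatorname{tr}Y\le2^{2^e}$. Consider the conditions

$$A_i\bullet Y=b_is_e,\qquad 2s_0=\operatorname{tr}Y+s_e,\qquad Y\succeq0,\qquad\begin{pmatrix}2s_0&s_j\\ s_j&s_{j+1}\end{pmatrix}\succeq0\quad(0\le j<e).$$

A nonzero solution has $s_0>0$, hence $s_e>0$, and then $Y/s_e$ solves the given program. Conversely, a solution of the given program that obeys the trace bound can be scaled so that $s_0=1/2$ and $s_e\ge2^{-2^e}$. We then take $s_j=2^{-2^j}$ for $j<e$.

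Place $Y$ and the $2\times2$ blocks along the diagonal of one matrix $Y'$. The conditions take the form $M_s\bullet Y'=0$ $(s=1,\dots,q)$, $Y'\succeq0$. By separation, they have a nonzero solution exactly when (T) is false.

If (T) is true, there is a $\hat y$ with $\sum_{s\ge1}\hat y_sM_s\succeq(\lambda+1)I$. Put $\hat y_0=-1-\sum_{s\ge1}\hat y_s$, so that

$$\sum_{s\ge0}\hat y_s=-1,\qquad\sum_{s\ge0}\hat y_sM_s'\succeq I .$$

The matrix $\sum\hat y_sM_s-(\lambda+1)I$ ranges over a small rational affine space. By the real bound we may therefore assume that $\|\hat y_sM_s'\|\le H$ for all $s$, where $H=2^{2^{\mathrm{poly}}}$ is known in advance. Choose a polynomially bounded $\ell$ with $2^{2^\ell}\ge8(q+2)H^2$, construct (2), and output the equations of Lemma 4. Part (a) is then Lemma 5.

For (b), suppose that (T) is true. If $\|L\|\le1/2$, then for all vectors $w$ and $x_0$,

$$|w|^2+(x_0+w)^{\mathrm T}L(x_0+w)\ge\tfrac12|w|^2+2w^{\mathrm T}Lx_0+x_0^{\mathrm T}Lx_0\ge x_0^{\mathrm T}(L-2L^2)x_0 .$$

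So when $u_1=1$, a star whose leaves have norm at most $1/2$ is positive semidefinite provided that

$$z_1I+\sum L_i\succeq2\sum L_i^2 .\tag{3}$$

Define $\epsilon_{i+1}=10\epsilon_i^2$, and note that $\epsilon_\ell\le\epsilon_02^{-2^\ell}$. Set

$$f_i=\epsilon_i,\qquad g_i=-\epsilon_i+4\epsilon_i^2,\qquad y_s=2\epsilon_\ell\hat y_s,$$

and set $z_1$ and all unnamed $z_c$ to zero. Every leaf has norm at most $\epsilon_0$, and (3) holds for each star:

- The leaf of the first star is zero.
- For $[f_i,g_i]$, the left side is $4\epsilon_i^2$ and the right side is at most $4\epsilon_i^2$.
- For $[\nu f_i,\nu g_i,f_{i+1}]$, the left side is at least $6\epsilon_i^2$ and the right side is at most $4\epsilon_i^2+200\epsilon_i^4\le6\epsilon_i^2$.
- For the last two stars, the left side is $\succeq\epsilon_\ell I$ and the right side has norm at most $8(q+2)H^2\epsilon_\ell^2\le\epsilon_\ell$.

These values of the $z_c$ come from the weights $u_0=v_0=0$, $u_1=v_1=1$, and $u_c=v_c=\beta_c+z_c/\mu_c$ for $c\ge2$. The weights are regular, because $|z_c|\le\epsilon_0$. The blocks (iii) are nonnegative, and (i) and (ii) are covered by Lemma 3(a). Thus $S_0\succeq0$ and $\sum(v_i-u_i)=0$. By Lemma 3(b), system (2) has no positive semidefinite integer solution. □

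**COROLLARY 1.** *For every sufficiently large $\ell$ there is an instance of* (1) *with $m=3$, of length polynomial in $\ell$, that has a positive definite solution, and in which every solution has an entry of at least $2^{\ell/2}$ bits.*

**PROOF.** Apply the construction and Lemma 4 with $q=1$ and $M_1=(0)$. Then $D=O(\ell)$ and (T) is false, so a positive definite solution exists.

Take $f_i$ and $g_i$ as above, but now put $y_0=y_1=0$ and $z_1=2\epsilon_\ell$, so that $v_1=1+2\epsilon_\ell/\mu_1$. The weights are again regular, and (3) again holds for every star. For any solution $X$, Lemma 3(b) gives a diagonal entry $\xi$ of $\Omega X\Omega^{\mathrm T}$ with $0<\xi\le4h2^{-2^\ell}$.

Since $\xi$ is a nonzero algebraic integer, the product of its $D^2$ conjugates is at least one in absolute value. Some conjugate therefore has logarithm at least $2^\ell/D^2-\mathrm{poly}(\ell)$. That conjugate is also an entry of $\Omega X\Omega^{\mathrm T}$, and $\Omega$ is small. □

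For the definite version, Theorem 1 has a converse.

**THEOREM 2.** *For each fixed $m$ there is a nondeterministic polynomial-time reduction from the definite version of* (1) *to SDFP. That is, the input is solvable if and only if some computation outputs a feasible instance of SDFP.*

**PROOF.** The signs of the coefficients of the characteristic polynomial of $\sum y_iA_i$ determine its rank and whether it is positive semidefinite. These coefficients are polynomials of degree at most $n$ in a fixed number of variables. One can compute in polynomial time a small algebraic point for each of their realizable sign patterns [2]. We thus find a positive semidefinite combination $Z$ of the $A_i$ of maximum rank. Let $K=\ker Z$. Every positive semidefinite combination annihilates $K$, since otherwise adding it to $Z$ would increase the rank.

By linear algebra, compute an integer basis $W_1,\dots,W_p$ of the rational symmetric matrices that agree on $K$ with a real combination of the $A_i$. Every member of their real span $\mathcal W$ has the form $A+W'$, where $A$ is such a combination and $-\lambda Z\preceq W'\preceq\lambda Z$ for some $\lambda$. For the $W_i$ we can take $A$ and $\lambda$ small. Since (1) fixes $A\bullet X$ and $Z\bullet X$, the integers $W_i\bullet X$ are small for every solution $X$.

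Guess these integers $w_i$. Verify that the equations $W_i\bullet X=w_i$ have an integer solution and imply the equations of (1). Then output the real program

$$W_i\bullet X=tw_i\quad(i=1,\dots,p),\qquad X\succeq I,\qquad t\ge1,$$

which is an instance of SDFP in $X-I$ and $t-1$. If the input is solvable, some guess makes this program feasible.

Conversely, suppose that it is feasible. We apply Lemma 1, whose condition (b) holds by construction. For (a), let $A+W'\succeq0$ be a member of $\mathcal W$. Then $A+\lambda Z\succeq0$, so $A$ annihilates $K$, and hence so does $A+W'$. □

**COROLLARY 2.** *Fix $m\ge3$. The definite version of* (1) *is in $\mathcal{NP}$ if and only if SDFP is in $\mathcal{NP}$. If* (1) *itself is in $\mathcal{NP}$, then so is SDFP.*

It remains to show that the number three in Corollary 1 cannot be lowered.

**THEOREM 3.** *If $m\le2$ and* (1) *has a solution $X^*$, then it has a solution of polynomial size, which can be taken positive definite if $X^*$ is.*

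**PROOF.** We may assume that $m=2$, and we may make small unimodular changes of coordinates. If the range of $X^*$ lies in a small rational subspace, we may *restrict* to that subspace by substituting $X=UX'U^{\mathrm T}$, where the columns of $U$ are a basis of its integer points.

Whether $y_1A_1+y_2A_2\succeq0$ is decided by the signs of small homogeneous polynomials in $y$. These $y$ therefore form a convex cone in the plane whose boundary rays are small and algebraic. Hence one of the following cases occurs.

*Case 1. No combination of $A_1,A_2$ is positive semidefinite and nonzero.* By duality, applied to a basis of their span, there is an $H\succeq I$ with $A_1\bullet H=A_2\bullet H=0$. By the real bound we may assume $\|H\|\le2^{\mathrm{poly}}$. Rounding within this rational subspace and clearing denominators gives a small integer $H\succ0$. Add a large multiple of $H$ to a small integer solution of the linear equations.

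*Case 2. Some small rational combination is positive semidefinite and nonzero.* We may assume that it is $A_1$, and that $A_1$ is positive definite on a first block of coordinates and zero elsewhere. The block $X_{11}^*$ is then small. After a restriction it is positive definite, or empty. Let $X$ be a small integer solution of the linear equations with $X_{11}=X_{11}^*$.

Let $B$ be the principal block of $A_2$ on the remaining coordinates. If $B$ is indefinite, Case 1 supplies a small integer $H\succ0$ with $B\bullet H=0$. We add a large multiple of $H$ to the corresponding block of $X$.

Otherwise, changing signs if necessary, split the remaining coordinates into two blocks so that the second equation reads

$$B_{22}\bullet X_{22}+2B_{12}\bullet X_{12}+2B_{13}\bullet X_{13}=b',\qquad B_{22}\succ0,$$

where $\bullet$ is the entrywise inner product.

If $B_{13}=0$, the inequality $\|X_{12}^*\|^2\le\|X_{11}^*\|\,\|X_{22}^*\|$ shows that the part of $X^*$ on the first two blocks is small. We extend it by an identity matrix.

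If $B_{13}$ has an entry $g\ne0$, add a multiple of $2gI$ to $X_{22}$ so that $X$ becomes positive definite on the first two blocks. Restore the equation by changing the corresponding entry of $X_{13}$. Then add a large multiple of $I$ to $X_{33}$. In each of these steps, a multiple of size $2^{\mathrm{poly}}$ suffices.

*Case 3. After a change of sign, the positive semidefinite combinations are the nonnegative multiples of $Z=A_1+\theta A_2$, where $\theta$ is small and irrational.* The common kernel of $A_1$ and $A_2$ can be split off and given an identity block, so assume that it is zero. Let $\theta=\theta_1,\dots,\theta_d$ be the conjugates of $\theta$, and let $K_i=\ker(A_1+\theta_iA_2)$.

For $i\ge2$ and a nonzero complex vector $x\in K_i$, we have $Zx\ne0$, and so

$$0<\bar x^{\mathrm T}Zx=(\theta_1-\theta_i)\,\bar x^{\mathrm T}A_2x .$$

Thus $\theta_i$ is real, and $A_2$ is definite on $K_i$. By conjugation, $A_2$ is nondegenerate on $K_1$. It is indefinite there, since otherwise some $Z+\epsilon A_2$ would be positive definite.

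The $K_i$ are mutually orthogonal with respect to both forms, and their sum is rational. Let $K_0$ be its $A_2$-orthogonal complement. Let $P_0,\dots,P_d$ be the projections associated with $\mathbb R^n=K_0\oplus\dots\oplus K_d$. Then $P_0$ is small and rational, while $P_1$ is small over $\mathbb Q(\theta)$ and has conjugates $P_2,\dots,P_d$. With $E_i=P_i^{\mathrm T}A_2P_i$ for $i\geq 1$, we have

$$A_1=P_0^{\mathrm T}A_1P_0-\sum\theta_iE_i,\qquad A_2=P_0^{\mathrm T}A_2P_0+\sum E_i .\tag{4}$$

For $i\ne1$ the projection $P_i$ annihilates $\ker Z$. The value of $Z\bullet X^*$ therefore bounds $\|P_iX^*P_i^{\mathrm T}\|$ by $2^{\mathrm{poly}}$. Hence $X_0=P_0X^*P_0^{\mathrm T}$ is small. The numbers $e_i=E_i\bullet X^*$ are bounded by $2^{\mathrm{poly}}$ for $i\ge2$, and by (4) also for $i=1$. They are conjugate and have a small denominator, so they too are small.

If $e_1=0$, then $e_2=0$, and definiteness gives $P_2X^*P_2^{\mathrm T}=0$. Conjugating, we find that $X^*=X_0$, and we are done.

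Otherwise, restrict to the sum of the range of $X_0$ and $K_1,\dots,K_d$, so that $X_0$ has range $K_0$. The affine space

$$\mathcal L=\{X:\ P_0XP_0^{\mathrm T}=X_0,\ \ E_i\bullet X=e_i\ \ (i\ge1)\}$$

is defined by small rational equations, as one sees by taking field traces. It contains $X^*$, and by (4) its members satisfy the equations of (1).

For $i\ge2$, a positive multiple of $P_iP_i^{\mathrm T}$ satisfies $E_i\bullet X=e_i$. Since $A_2$ is indefinite on $K_1$, symmetric Gaussian elimination gives small vectors $x\in K_1$ with $x^{\mathrm T}A_2x$ of either sign. Adding a nonnegative multiple of such an $xx^{\mathrm T}$ to $P_1P_1^{\mathrm T}$, we obtain a matrix with range $K_1$ and $E_1\bullet X=e_1$. In the same way we obtain a matrix $H\succeq P_1P_1^{\mathrm T}$ with range $K_1$ and $E_1\bullet H=0$.

The sum of $X_0$ and the $d$ matrices just found, omitting $H$, is a real point $X_1\in\mathcal L$. It satisfies $\|X_1\|\le2^{\mathrm{poly}}$ and $X_1\succeq\rho I$, where $\rho=2^{-\mathrm{poly}}$. The matrix $H$ is parallel to $\mathcal L$, and so is the space

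$$\mathcal U=\{Y=P_1T+T^{\mathrm T}P_1^{\mathrm T}:\ T\in\mathbb R^{n\times n},\ E_1\bullet Y=0\},$$

which has a small basis over $\mathbb Q(\theta)$.

Let $W$ be a rational symmetric matrix orthogonal to $\mathcal U$. Then $WP_1=\alpha_1E_1$ for some $\alpha_1\in\mathbb Q(\theta)$, and by conjugation $WP_i=\alpha_iE_i$. So $W-\sum\alpha_iE_i$ annihilates $K_1,\dots,K_d$. It follows that $W\bullet X$ is constant on $\mathcal L$.

Choose small coordinates on $\mathcal L$ in which its integer matrices form $\mathbb Z^s$. Consider the sum of a ball of radius $2^{-\mathrm{poly}}$, consisting of matrices of norm at most $\rho/2$, and a ball of radius $R$ in $\mathcal U$. A nonzero integer function that obeys the flatness bound on the first ball is small. By the preceding paragraph it is nonzero on some basis vector of $\mathcal U$, and hence at least $2^{-\mathrm{poly}}$ there in absolute value. For a suitable $R=2^{\mathrm{poly}}$, every translate of our body therefore contains an integer point.

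Center the body at $X_1+tH$. For $Y\in\mathcal U$ we may take $T=Y-YP_1^{\mathrm T}/2$, and then

$$Y\succeq-\tfrac{\rho}{4}I-\tfrac4\rho\|T\|^2P_1P_1^{\mathrm T}.$$

So for some $t=2^{\mathrm{poly}}$ the whole body is positive definite. Any integer point in it is a solution of polynomial size. □

**COROLLARY 3.** *For $m=1$ and $m=2$, both* (1) *and its definite version are NP-complete.*

**PROOF.** Membership follows from Theorem 3. For diagonal $A_1$, problem (1) with $m=1$ is the NP-complete integer knapsack problem [13]. For the definite version, add $\operatorname{tr}A_1$ to $b_1$. □

Notice that Theorem 2 is proved only for positive definite solutions. When $m\ge3$ and all solutions are singular, our argument gives no polynomial bound on the size of their kernels. We do not know whether (1) is then harder than its definite version.
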